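# Level-Set Topology and the Unavoidable Convergence Rates of the Variable Bregman Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sublinear rates of the variable Bregman proximal gradient (VBPG) method cannot be removed by any choice of kernels. Let $F=f+g$ be globally subanalytic, where $\nabla f$ is Lipschitz and $g$ is semiconvex and continuous on its domain. To each critical point $\bar x$ we attach finitely many rational *transition exponents* $l>2$, which record where the topology of the level sets on small spheres changes. Consider any rule for choosing uniformly conditioned kernels under which the iterates depend continuously on the starting point. We prove that every transition exponent is realized by sequences with $\|x^k-\bar x\|\asymp k^{-1/(l-2)}$, and we bound from below the dimension of the set of their starting points. We then prove two converses. If $F$ is convex, some rule has no other sublinear rate at $\bar x$. At a local minimizer of a smooth nonconvex $F$, the same holds after a bounded reweighting of the optimality gap, which cannot be omitted. For convex problems this determines the best order of convergence to $\bar x$ attainable by such rules, and gives a necessary and sufficient condition for linear convergence that is strictly weaker than the level-set subdifferential error bound.

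## 1. Introduction

We consider the composite problem
$$
\text{(P)}\qquad \min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x),
$$
with $f$ smooth and $g$ possibly nonsmooth. Neither function has to be convex. The VBPG method for (P) is
$$
x^{k+1}=\arg\min_x\big\{\langle\nabla f(x^k),x-x^k\rangle+g(x)+D^k(x^k,x)\big\},\tag{1}
$$
where $D^k$ is the Bregman distance of a kernel $K^k$ that may change at every step. The scheme goes back to Cohen [8] and contains the proximal gradient and variable metric methods [7]. One varies the kernel in the hope of converging faster.

The usual rate analysis does not show what this freedom can achieve. Linear convergence follows from the Luo–Tseng error bound [13], from the Kurdyka–Łojasiewicz (KL) inequality with exponent $1/2$ [3, 4], or from the level-set subdifferential error bound of Zhu and Deng [17, 18],
$$
\operatorname{dist}(x,[F\le\bar F])\le c\,\operatorname{dist}(0,\partial F(x))\qquad(x\text{ near }\bar x,\ F(x)>\bar F:=F(\bar x)).\tag{2}
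$$
These conditions give the same order for all admissible kernels. Converse results such as [2] and [17, Theorem 6.1] assume a uniform contraction factor.

Zhu and Deng ask for the weakest property of $F$ that yields linear convergence of VBPG, and they look for it in the level sets. Since the kernels are ours to choose, two questions arise. Which slow rates occur whatever kernels are used? Can all the other slow rates be removed?

Our answers come from the sets $[F\le\bar F+t]\cap\{\|x-\bar x\|=r\}$. As $r\downarrow0$, their topology changes only along finitely many curves $t\sim\alpha r^l$. Roughly, $l>2$ is a *transition exponent* if the changes at scale $r^l$ do not cancel (Definition 3.1). Let $\mathcal T$ be the set of these exponents. Call a rule for choosing kernels *continuous* if each iterate depends continuously on $x^0$. Under Assumptions 1 and 2 below, which include subanalyticity of $F$ and semiconvexity of $g$, we prove the following.

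1. For every continuous rule and every $l\in\mathcal T$, some sequences satisfy
$$\|x^k-\bar x\|\asymp k^{-1/(l-2)},\qquad F(x^k)-\bar F\asymp k^{-l/(l-2)}.\tag{3}$$
If the transition is detected by relative homology in degree $j$, their starting points have codimension at most $j$ in $\operatorname{dom}F$ (Theorem 5.1).
2. If $F$ is convex, there is a continuous rule under which every sequence tending to $\bar x$ converges linearly or satisfies (3) with $l\in\mathcal T$. The set $\mathcal T$ has an explicit description by convex cones (Theorem 6.1).
3. If $g=0$ near a local minimizer $\bar x$, such a rule exists for an objective $G$ with $G-\bar F\asymp F-\bar F$ (Theorem 6.2). Comparable objectives have the same $\mathcal T$. Thus $\mathcal T$ lists exactly the rates forced on all of them.

The rules in 2 and 3 use knowledge of $\bar x$ and of the level sets. They establish what is attainable and are not proposed as practical algorithms. For a fixed nonconvex objective, $\mathcal T$ need not contain every unavoidable rate (Example 7.3), and we do not characterize the remaining ones.

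The closest earlier work concerns gradient flows of analytic functions in a fixed metric. Kurdyka, Mostowski and Parusiński [12] showed that $|F-\bar F|\asymp\|x-\bar x\|^l$ along each convergent trajectory, with $l$ in a finite set. Choi and Hung [6] obtained the corresponding rates in time. Our Sections 3.2 and 4 adapt these arguments to (1) and serve only as tools.

Adams and Simon [1] constructed slow solutions from a sign condition on the leading homogeneous term. Nowel and Szafraniec [14] related the topology of the set of attracted trajectories to that of the level sets, and Dzedzej and Szafraniec [10] refined this by characteristic exponents and asymptotic critical values. The retraction idea in Theorem 5.1 is Ważewski's, and those two papers are its nearest precedents. Here it is applied without a flow, to nonsmooth problems and to kernels that may depend on the whole history. We know of no precedent for the two converses.

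Section 2 fixes the setting. Section 3 studies level sets, and Section 4 studies single VBPG sequences. Section 5 proves the lower bounds and Section 6 the converses. Section 7 compares the results with error bounds and gives examples.

## 2. Notations and preliminaries

We write $\mathbb S_r$ for the sphere of radius $r$ about the origin, and $A\asymp B$ if $A/B$ stays between two positive constants. *Tame* means globally subanalytic. Semialgebraic functions are tame, as are analytic functions restricted to closed balls.

**Assumption 1.**

(i) $g$ is proper, lower semicontinuous and continuous on $\operatorname{dom}g$, and $g+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$.

(ii) $f$ is $C^1$ near the closure of $\operatorname{dom}g$, and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}g$, with $L>0$.

(iii) $F$ is tame.

The proximal and limiting subdifferentials of $F$ then agree, $\partial F=\nabla f+\partial g$, and
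$$
F(z)\ge F(x)+\langle v,z-x\rangle-\tfrac{L+\rho}2\|z-x\|^2\qquad(v\in\partial F(x)).\tag{4}
$$
We fix a critical point and normalize $\bar x=0$, $\bar F=0$. Throughout,
$$r=\|x\|,\qquad \sigma(x)=\operatorname{dist}(0,\partial F(x)),\qquad Q_l(x)=F(x)/\|x\|^l .$$
Along a sequence we abbreviate $F_k=F(x^k)$ and $r_k=\|x^k\|$.

### 2.1 Variable Bregman distances and kernel rules

Let $D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$. The step size is absorbed in the kernel.

**Assumption 2.** Each $K^k$ is $m$-strongly convex with $M$-Lipschitz gradient, and $m>\max\{L,\rho\}$.

Both assumptions are in force from now on. A *kernel rule* assigns a sequence of kernels to each $x^0$ in a neighbourhood of $\bar x$ in $\operatorname{dom}F$, with $m,M$ independent of $k$ and $x^0$. The rule is *continuous* if every map $x^0\mapsto x^k$ is continuous. Since the subproblems are uniformly strongly convex, this holds whenever $\nabla K^k$ depends continuously on $x^0,\dots,x^k$.

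A sequence converges *linearly* if $F_k$ converges Q-linearly and $x^k$ converges R-linearly. Finite termination is included. A sequence has *order* $l>2$ if $0\ne x^k\to0$ and $F_k\asymp r_k^l$.

**Lemma 2.1 (Descent along a step).** Put $a=(m-L)/2$ and $b=M+L$. Let $x\to x^+$ be a VBPG step. Then $F$ is nonincreasing along the segment from $x$ to $x^+$, and
$$
F(z)\le F(x)-a\|z-x\|^2\quad(z\in[x,x^+]),\qquad \sigma(x^+)\le b\|x^+-x\|.\tag{5}
$$

*Proof.* The model $\phi=f(x)+\langle\nabla f(x),\cdot-x\rangle+g+D(x,\cdot)$ is convex and is minimized at $x^+$. It is therefore nonincreasing along the segment. The function $s\mapsto(\phi-F)(x+s(x^+-x))$ vanishes at $0$ and has derivative at least $(m-L)s\|x^+-x\|^2$. This proves the first two claims. The last follows from the optimality condition for $x^+$. ∎

**Lemma 2.2 (Realizing a prescribed step).** Let $x,x^+\in\operatorname{dom}F$ and $s=x-x^+$. Suppose that some $y\in\nabla f(x)+\partial g(x^+)$ satisfies $\langle y,s\rangle\ge2m\|s\|^2$ and $\|y\|\le M_0\|s\|$, where $m>\max\{L,\rho\}$. Then $x\to x^+$ is a VBPG step for a quadratic kernel with constants $m$ and $M=m+(M_0+m)^2/m$.

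*Proof.* If $s=0$, use the Hessian $mI$. Otherwise put $z=y-ms$ and use the rank-one secant update $B=mI+zz^\top/\langle z,s\rangle$. Then $mI\preceq B\preceq MI$ and $Bs=y$, which is the optimality condition of the convex subproblem. ∎

### 2.2 Tools from tame geometry and topology

We use the following known facts.

**(F1)** [9] Tame sets are stable under first-order definitions and admit curve selection. A tame set of rational numbers is finite. A positive tame function of $r\downarrow0$ is eventually $C^1$ and satisfies $\varphi\sim\alpha r^l$ and $r\varphi'/\varphi\to l$, with $\alpha>0$ and $l\in\mathbb Q$.

**(F2)** [9] By Hardt's theorem, a continuous tame map is a trivial bundle over each piece of a finite tame partition of its target, compatibly with finitely many given tame subsets. Compact tame pairs can be triangulated. If $\varphi$ is continuous and tame on a compact tame set, then $[\varphi\le0]\subset[\varphi\le t]$ is a homotopy equivalence for small $t>0$.

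**(F3)** [5] There are $\theta\in[1/2,1)$ and $c>0$ such that $\sigma\ge cF^\theta$ near $0$ where $F>0$. By the length estimate of [3, 4], a sequence satisfying (5) and tending to $0$ has $r_k=O(F_k^{1-\theta})$.

**(F4)** [11] If the inclusion of a subcomplex is a homotopy equivalence, the subcomplex is a strong deformation retract. If three maps $\alpha,\beta,\gamma$ are composable and $\beta\alpha$, $\gamma\beta$ are homotopy equivalences, then all three are.

**(F5)** (Lipschitz conic structure [15, 16]) Let $X$ be tame with $0\in X$. For small $\eta$ there is a Lipschitz homeomorphism from the cone with vertex $0$ and base $X\cap\mathbb S_\eta$ onto $X\cap\{r\le\eta\}$. It preserves the norm and is the identity on the base.

## 3. Topological and quantitative analysis of level sets

### 3.1 Transition exponents

For rational $l>2$ and a compact interval $J\subset(0,\infty)$, define
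$$
\Lambda(r,t)=[F\le t]\cap\mathbb S_r,\qquad P_r[J]=\{x\in\mathbb S_r:Q_l(x)\in J\},\qquad A_\eta[J]=\bigcup_{0<r\le\eta}P_r[J].
$$
The first two sets are compact. For finitely many intervals $J$ and small $\eta$, (F2) identifies the sets $A_\eta[J]$ simultaneously with $P_\eta[J]\times(0,\eta]$.

**Lemma 3.1 (Triviality at both ends).** For each $l$ there is $C_l\ge1$ with the following property. If $J\subset(0,1/C_l]$ or $J\subset[C_l,\infty)$, then $Q_l:P_r[J]\to J$ is a trivial bundle for small $r$. For all but finitely many $l$ one may take $C_l=1$.

*Proof.* Apply Hardt's theorem to $x\mapsto(\|x\|,F(x))$ on $\operatorname{dom}F$, and refine the partition into cells. We obtain tame functions $0<t_1(r)<\dots<t_N(r)$ such that $F|_{\mathbb S_r}$ is trivial over each interval of $(0,\infty)\setminus\{t_i(r)\}_i$. Write $t_i\sim\alpha_ir^{l_i}$. Choose $C_l$ so that $1/C_l<\alpha_i<C_l$ whenever $l_i=l$. ∎

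Thus moving an endpoint of $J$ outward, within $(0,1/C_l]$ or within $[C_l,\infty)$, enlarges $P_r[J]$ by a homotopy equivalence. The next definition is therefore independent of $c$, $C$ and small $r$.

**Definition 3.1 (Transition exponent).** Let $0<c\le1/C_l$ and $C\ge C_l$. A rational $l>2$ is a *transition exponent* if the inclusion $P_r[c,c]\subset P_r[c,C]$ is not a homotopy equivalence for small $r$. It has *degree* $j$ if $H_j(P_r[c,C],P_r[c,c])\ne0$ for some coefficient group. The set of transition exponents is $\mathcal T=\mathcal T(F)$.

By excision, this homology group equals $H_j(\Lambda(r,Cr^l),\Lambda(r,cr^l))$.

**Proposition 3.1 (Properties of $\mathcal T$).**

(i) $\mathcal T$ is finite.

(ii) If $l\notin\mathcal T$, then $\Lambda(r,cr^l)\subset\Lambda(r,Cr^l)$ is a homotopy equivalence, for $c,C,r$ as in Definition 3.1.

(iii) If $l_0>2$ is rational and $\mathcal T\cap[l_0,\infty)=\emptyset$, then $\Lambda(r,0)\subset\Lambda(r,Cr^{l_0})$ is a homotopy equivalence for large $C$ and small $r$.

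(iv) If $G$ also satisfies Assumption 1, $G(0)=0$, and $\max\{G,0\}\asymp\max\{F,0\}$ near $0$, then $\mathcal T(G)=\mathcal T(F)$.

*Proof.* (i) If $C_l=1$, we may take $c=C=1$, so $l\notin\mathcal T$.

(ii) By (F4), $P_r[c,C]$ strongly deformation retracts onto $P_r[c,c]$. Extend the deformation by the identity.

(iii) The values $t_i(r)\le Cr^{l_0}$ lie in the intervals $[r^{l_i}/C,Cr^{l_i}]$ with $l_i\ge l_0$. Lower the level across these intervals by (ii), between and below them by triviality, and finally to $0$ by (F2).

(iv) Let $\kappa\ge1$ be a comparison constant. For $J=[s,t]$ put $J_i=[\kappa^{-i}s,\kappa^it]$. Then
$$P^F_r[J]\subset P^G_r[J_1]\subset P^F_r[J_2]\subset P^G_r[J_3].$$
Take $J=[c,c]$ or $J=[c,C]$, with $c$ small and $C$ large. By Lemma 3.1 and (F4), all these inclusions are homotopy equivalences. Hence the defining inclusion for $F$ is an equivalence exactly when the one for $G$ is. ∎

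### 3.2 Subgradient estimates between the exponents

Call $x$ *$\mu$-steep* if $F(x)>0$ and $r\sigma(x)>\mu F(x)$. The next lemma follows [12, Section 4].

**Lemma 3.2 (Location of the points that are not steep).** There is a finite set $\mathcal E_0$ of positive rationals with the following properties.

(i) $l\in\mathcal E_0$ exactly when there is a tame curve $x\to0$ with $v\in\partial F(x)$, $F\asymp r^l$ and $r\|v\|=O(F)$.

(ii) For every $\mu$ there is $C$ such that each $x$ near $0$ with $F(x)>0$ is $\mu$-steep or satisfies $1/C\le Q_l(x)\le C$ for some $l\in\mathcal E_0$.

(iii) There is $\beta>0$ such that $r\sigma\ge\beta F$ near $0$.

*Proof.* Consider a tame curve $x(r)\to0$, parametrized by its norm, with $F>0$ and $v(r)\in\partial F(x(r))$. Then $F\sim\alpha r^l$, and $l>0$ by continuity. Inequality (4) gives $(F\circ x)'=\langle v,x'\rangle$. Applying (F1) to the bounded curve $x(r)/r$ gives $rx'=x+o(r)$. Hence
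$$
\langle v,x\rangle=(l+o(1))F+o(r\|v\|).\tag{6}
$$
Let $\mathcal E_0$ be the set of limits of $\langle v,x\rangle/F(x)$ as $x\to0$ with $F(x)>0$, $v\in\partial F(x)$ and $r\|v\|/F$ bounded. This set is tame. Curve selection and (6) give (i), so $\mathcal E_0$ consists of rationals and is finite.

If (ii) failed, curve selection would give a curve with $r\|v\|\le\mu F$ along which $Q_l$ tends to $0$ or $\infty$ for every $l\in\mathcal E_0$. This contradicts (i). If (iii) failed, there would be a curve with $r\|v\|/F\to0$, and (6) would give $l=0$. ∎

We put $\mathcal E=\mathcal E_0\cap(2,\infty)$. Near $0$, two functions $Q_l,Q_{l'}$ with $l\ne l'$ cannot both take values in a fixed compact subset of $(0,\infty)$. So with $\mu,C$ as in (ii), for every exponent $l$ and every compact $J\subset(0,1/C)\cup(C,\infty)$,
$$
\text{all points sufficiently near }0\text{ with }Q_l\in J\text{ are }\mu\text{-steep}.\tag{7}
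$$

## 4. Convergence analysis of VBPG

This section concerns a single sequence, so no continuity of the rule is needed.

**Lemma 4.1 (One-way barriers).** Fix $p\ge2$ and put $\mu=p2^{p-1}b/a$. Choose $\delta\in(0,1/2)$ with $\big(\frac{1+\delta}{1-\delta}\big)^p\le2$. Let $0<l\le p$, and let $x\to x^+$ be a VBPG step with $0<F(x)\le a\delta^2\|x\|^2$.

(i) Each $z\in[x,x^+]$ with $F(z)\ge0$ satisfies $\|z-x\|\le\delta\|x\|$. Moreover, $Q_l(z)$ is at most twice the value of $Q_l$ at any earlier point of the segment.

(ii) If $x^+$ is $\mu$-steep, then $Q_l(x^+)\le Q_l(x)$.

(iii) Suppose that all points of norm at most $2\|x\|$ with $Q_l\in[q,2q]$ are $\mu$-steep. If $Q_l(x)\le q$ and $F(x^+)>0$, then $Q_l(x^+)\le q$.

*Proof.* Part (i) follows from Lemma 2.1.

For (ii), put $\tau=\|x-x^+\|/\|x^+\|\le1$. By (5),
$$
F(x)\ge F(x^+)+\tfrac ab\|x-x^+\|\sigma(x^+)\ge(1+p2^{p-1}\tau)F(x^+)\ge(1+\tau)^lF(x^+),
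$$
while $\|x\|\le(1+\tau)\|x^+\|$.

In (iii), part (i) gives $Q_l(x^+)\le2q$. If $Q_l(x^+)>q$, then $x^+$ is $\mu$-steep, which contradicts (ii). ∎

**Lemma 4.2 (The order determines the rate).** Given $l>2$ and $J$, there is $\eta>0$ such that every VBPG sequence contained in $A_\eta[J]$ has order $l$ and satisfies (3). In particular, every sequence of order $l$ satisfies (3).

*Proof.* By (5) and Lemma 3.2(iii), $F_k-F_{k+1}\ge cF_{k+1}^{1+\gamma}$ with $\gamma=1-2/l$. Thus $F_k\to0$ and $r_k\to0$. The steps are $O(\sqrt{F_k})=o(r_k)$, so $r_{k+1}/r_k\to1$ and $F_{k+1}\asymp F_k$. Consequently
$$F_{k+1}^{-\gamma}-F_k^{-\gamma}\ge\gamma F_k^{-1-\gamma}(F_k-F_{k+1})\ge c'>0,$$
which gives the upper bounds in (3).

For large $j$, let $k<j$ be the last index with $r_k>2r_j$. Then $r_k\le2r_{k+1}\le4r_j$. By (5) and the Cauchy–Schwarz inequality,
$$r_j\le r_k-r_j\le\sqrt{(j-k)F_k/a}=O\big(\sqrt{j\,r_j^l}\big).$$
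This gives the lower bounds. ∎

**Proposition 4.1 (Possible behaviours).** A VBPG sequence tending to $0$ converges linearly or has an order $l\in\mathcal E$.

*Proof.* We have $F_k\downarrow0$, and we may assume $F_k>0$ for all $k$. If $\liminf Q_2(x^k)>0$, Lemma 3.2(iii) gives $\sigma(x^k)^2\ge cF_k$. Linear convergence then follows from (5).

Suppose $\liminf Q_2(x^k)=0$. Take $p$ larger than $1/(1-\theta)$ and than every element of $\mathcal E$. Take $\mu,\delta$ from Lemma 4.1 and $C\ge1/(a\delta^2)$ from Lemma 3.2(ii). By (7) and Lemma 4.1(iii), eventually $Q_2(x^k)\le1/(3C)$. Hence eventually $Q_l(x^k)<1/C$ for all $l\le2$.

For $l\in\mathcal E$, apply Lemma 4.1(iii) with $q=1/(3C)$ and with $q=2C$. The values $Q_l(x^k)$ eventually remain in one of the intervals
$$(0,1/(3C)],\qquad(1/(3C),2C],\qquad(2C,\infty).$$
In the middle case the sequence has order $l$. If this case occurs for no $l\in\mathcal E$, all late iterates are $\mu$-steep, and $Q_p(x^k)$ is eventually nonincreasing. By (F3), $F_k=O(r_k^p)=O(F_k^{p(1-\theta)})$. This is impossible because $p(1-\theta)>1$. ∎

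## 5. Convergence rates forced by the level sets

**Theorem 5.1 (Transition exponents are unavoidable).** Let Assumptions 1 and 2 hold, let $l\in\mathcal T$, and fix a continuous kernel rule.

(i) Every sufficiently small sphere about $\bar x$ contains a starting point whose sequence has order $l$, and hence satisfies (3).

(ii) If $l$ has degree $j$, such starting points form a set of positive $(d-j)$-dimensional Hausdorff measure in every neighbourhood of $\bar x$, where $d=\dim\operatorname{dom}F$.

(iii) If $l$ has degree $0$, they contain a nonempty relatively open subset of $\operatorname{dom}F$, even if the rule is not continuous.

*Proof.* Write $Q=Q_l$, and take $\mu,\delta$ from Lemma 4.1 with $p=l$. By (7), we can choose $c\le1/(2C_l)$, $C\ge2C_l$ and $\eta>0$ so that all points of norm at most $2\eta$ with $Q\in[c,2c]\cup[C,2C]$ are $\mu$-steep. Decrease $\eta$ so that $C\eta^{l-2}\le a\delta^2$, and so that Lemma 4.2 and the trivializations of Section 3.1 apply to the intervals below. For small $\eta'<(c/4C)^{1/l}\eta$, put
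$$
A=A_\eta[c/4,2C],\qquad A_0=A_\eta[c/4,2c],
$$
$$
\Omega=\{0<r<\eta',\ c/4<Q<C\},\qquad \Omega_0=\Omega\cap\{Q<c/2\}.
$$
Fix $r<\eta'$, and set $P=P_r[c/3,C/2]\subset\Omega$ and $E=P_r[c/3,c/3]\subset\Omega_0$. The inclusions $P\subset A$ and $E\subset A_0$ are homotopy equivalences.

*Step 1: control of one path.* For $y\in\Omega$, let $x_y(t)$, $t\ge0$, be the piecewise linear interpolation of its iterates. Suppose that
$$F(x_y(s))>\tfrac c4\|x_y(s)\|^l\qquad\text{for all }s\in[0,t].\tag{8}$$
Since $F$ is nonincreasing along the path, $\|x_y(s)\|<\eta$ on $[0,t]$. Lemma 4.1 and induction give $Q\le C$ at integer times and $Q\le2C$ in between. So the path lies in $A$.

Suppose also that $Q(x_y(t_0))<c/2$ for some $t_0\le t$. The same lemma gives $Q\le c$ until the next integer time and at every later integer time up to $t$. Hence the path lies in $A_0$ on $[t_0,t]$.

Let $\Sigma$ be the set of $y\in\Omega$ for which (8) holds for all $t$. By Lemma 4.2, every sequence starting in $\Sigma$ has order $l$.

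*Step 2: deforming sets that miss $\Sigma$.* Let $Y\subset\Omega\setminus\Sigma$ be compact, and let $y\in Y$. At the first time when (8) fails, the path is not at $0$, by Lemma 4.1(i). So $Q=c/4$ at that time. At a slightly earlier time $t_y$, (8) holds and $Q<c/2$.

By continuity of the rule, both conditions hold with the same $t_y$ for all nearby starting points. Choose a finite subcover of $Y$, with times $t_i$ and a subordinate partition of unity $\chi_i$. Put
$$\tau(y)=\sum_i\chi_i(y)t_i,\qquad h_s(y)=x_y(s\tau(y))\quad(0\le s\le1).$$
The number $\tau(y)$ lies between two times that satisfy both conditions for $y$. By Step 1, $h_s:Y\to A$ is a homotopy starting at the inclusion, with
$$h_1(Y)\subset A_0,\qquad h_s(Y\cap\Omega_0)\subset A_0\ \text{ for all }s.\tag{9}$$

*Step 3: proof of (i).* Suppose $P\cap\Sigma=\emptyset$, and take $Y=P$. In the chain
$$E\hookrightarrow P\xrightarrow{\,h_1\,}A_0\hookrightarrow A,$$
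the two consecutive composites are homotopic to the inclusions $E\subset A_0$ and $P\subset A$. By (F4), $E\subset P$ is a homotopy equivalence. This contradicts $l\in\mathcal T$.

*Step 4: proof of (ii) and (iii).* Take a nonzero class in $H_j(P,E)\cong H_j(A,A_0)$. The sets $\Omega,\Omega_0$ are open in the convex set $\operatorname{dom}F$. After subdivision, the class is therefore represented by a relative cycle in $(\Omega,\Omega_0)$ made of affine simplices.

Let $B\subset\operatorname{dom}F$ be a compact $d$-dimensional ball. For a small fixed $t>0$ and any $w\in B$, the map $y\mapsto(1-t)y+tw$ carries this cycle to another representative in $(\Omega,\Omega_0)$. The set of $w$ for which the new cycle meets $\Sigma$ is covered by finitely many Lipschitz images of $\Sigma\times[0,1]^j$. If $\mathcal H^{d-j}(\Sigma)=0$, these images are $\mathcal H^d$-null. Some representative then misses $\Sigma$, and (9) shows that the class is zero. This contradiction proves (ii).

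If $j=0$, some component of $A$ does not meet $A_0$. Its intersection with $\Omega$ is nonempty and relatively open. Step 2 needs no continuity of the rule when $Y$ is a single point, and it shows that this intersection lies in $\Sigma$. ∎

**Remark 5.1.** The proof uses only Lemma 2.1 and continuity in $x^0$. It applies to any method with these properties. Together with Proposition 4.1, it shows that the set of orders produced by a continuous rule lies between $\mathcal T$ and $\mathcal E$.

## 6. Optimal kernels and necessary and sufficient conditions for linear convergence

### 6.1 Convex problems

In this subsection $F$ is convex, so $F\ge0$. For rational $l>2$, define
$$
V_l=\lim_{t\downarrow0}\,t^{-1/l}[F\le t],\qquad V_l^q=q^{1/l}V_l,\qquad Z_l=\bigcap_{q>0}V_l^q,\qquad W_l=\operatorname{cl}\bigcup_{q>0}V_l^q .
$$
The Painlevé–Kuratowski limit exists because the distance from any point to the rescaled level set is a bounded tame function of $t$. The set $V_l$ is closed and convex and contains $0$. Its recession cone is $Z_l$, and its tangent cone at $0$ is $W_l$. Note that $r^{-1}[F\le qr^l]\to V_l^q$ as $r\downarrow0$.

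**Lemma 6.1 (Cones of the rescaled level set).**

(i) If $l\in\mathcal E$, then $Z_l\ne W_l$.

(ii) If $Z_l\ne W_l$ and one of these cones is a linear subspace, then $l\in\mathcal T$.

*Proof.* (i) Follow a curve from Lemma 3.2(i), and put $t=F(x)$. Along a subsequence, $t^{-1/l}x\to p\in V_l$ and $t^{1/l-1}v\to\xi$. The subgradient inequality gives $\langle\xi,p\rangle\ge1$ and $\langle\xi,y-p\rangle\le0$ for $y\in V_l$. So $2p\in W_l\setminus V_l$.

(ii) Let $N$ be a closed convex cone and $B$ a closed convex set containing $0$. Suppose that each point of either set with norm at most $2$ is within $1/10$ of the other set. We claim that $B\cap\mathbb S_1$ and $N\cap\mathbb S_1$ are homotopy equivalent.

Let $\alpha(u)$ be the normalization of $\operatorname{Proj}_Nu$, and $\beta(u)$ that of $\operatorname{Proj}_B(2u)$. These give maps between the two sets, and $\|\alpha\beta(u)-u\|\le3/10$. Normalized segments join $\alpha\beta$ to the identity in $N\cap\mathbb S_1$. For $u\in B\cap\mathbb S_1$, the point $z=\operatorname{Proj}_B(2\alpha(u))$ satisfies $\|z-2u\|\le1/2$. So $[u,z]$ lies in $B$ and avoids the open unit ball. Its normalization joins $u$ to $\beta\alpha(u)$ in $B\cap\mathbb S_1$. This proves the claim.

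For small $r$, it follows that $\Lambda(r,qr^l)$ has the homotopy type of $Z_l\cap\mathbb S_1$ when $q$ is small, and of $W_l\cap\mathbb S_1$ when $q$ is large. A subspace of dimension $i$ meets $\mathbb S_1$ in an $(i-1)$-sphere, which is empty if $i=0$. Any other closed convex cone contains a unit vector whose negative it does not contain, so it meets $\mathbb S_1$ in a contractible set. The two homotopy types therefore differ, and Proposition 3.1(ii) gives $l\in\mathcal T$. ∎

**Theorem 6.1 (An optimal rule for convex problems).** Let Assumption 1 hold and let $F$ be convex. There is a continuous kernel rule on $\operatorname{dom}F$, with quadratic kernels depending only on the current iterate, such that every sequence tending to $\bar x$ converges linearly or has an order in $\mathcal T$. Moreover,
$$
\mathcal T=\{l\in\mathbb Q,\ l>2:\ Z_l\ne W_l,\text{ and }Z_l\text{ or }W_l\text{ is a linear subspace}\}.\tag{10}
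$$

*Proof.* Let $\mathcal E'$ be the set of $l\in\mathcal E$ for which neither cone is a subspace. It suffices to construct a continuous rule with no order in $\mathcal E'$. Indeed, by Proposition 4.1 and Lemma 6.1, its orders then lie in the right side of (10), which is contained in $\mathcal T$. By Theorem 5.1, they include all of $\mathcal T$.

*Step 1: a steering direction.* Fix $l\in\mathcal E'$ and omit the index $l$. Choose a unit vector $w\in Z$ with $-w\notin Z$, and then $q_0$ with $-w\notin V^{q_0}$. Put
$$\kappa=\min\{1+\langle u,w\rangle:u\in V^{q_0}\cap\mathbb S_1\}>0 .$$
Add to $w$ a small multiple of a relative interior point of $W$, and normalize. Since $V^q+Z=V^q$, we obtain a unit vector $e=e_l\in\operatorname{ri}W$ with $\|e-w\|\le\kappa/9$ and $4e\in V^{q_0/4}$.

As $W$ is not a subspace, $-e\notin W$. So there is $\delta>0$, common to all $l\in\mathcal E'$, such that $1+\langle u,e\rangle\ge2\delta$ on $W\cap\mathbb S_1$. We claim that
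$$
\langle u+e,\ \operatorname{Proj}_{V^{q/4}}(4e)-u\rangle\ge2(1+\langle u,e\rangle)\qquad(q>0,\ u\in V^q\cap\mathbb S_1).\tag{11}
$$
Indeed, $\langle u+e,4e-u\rangle=3(1+\langle u,e\rangle)$. If $q\ge q_0$, the projection fixes $4e$. If $q<q_0$, it moves $4e$ by at most $4\|e-w\|$. The left side then changes by at most $8\kappa/9\le1+\langle u,e\rangle$.

*Step 2: the iteration.* Choose a continuous map $\mathbf e$ from $\mathbb R$ to the closed unit ball that equals $e_l$ near each $l\in\mathcal E'$. Fix $\nu\ge1$ such that $\gamma:=32/(\delta^2\nu)<1/l$ for all $l\in\mathcal E'$. Let $0<\varepsilon\le1/(900\nu)$.

Given $x$, put $p=\operatorname{prox}_{\varepsilon F}(x)$ and $t=F(p)$. If $t=0$, set $d=0$. Otherwise set
$$
z=\operatorname{Proj}_{[F\le t/4]}\Big(4r\,\mathbf e\Big(\frac{\log t}{\log\min\{r,1/2\}}\Big)\Big),\qquad \lambda=\min\{1,\nu t/r^2\},\qquad d=\lambda(z-x).
$$
The next iterate is
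$$x^+=\operatorname{prox}_{\varepsilon F}(x+\varepsilon d).$$
Since $\|z\|\le4r$, we have $\|d\|^2\le25\lambda\nu t\le25\nu t$. The projection onto $[F\le t/4]$ is jointly continuous for $t>0$. Hence $x\mapsto x^+$ is continuous.

*Step 3: this is a VBPG step.* Put $s=x-x^+$ and $v=s/\varepsilon+d\in\partial F(x^+)$. We show that
$$
F(x)-F(x^+)\ge\langle v,s\rangle\ge\varepsilon\Big(\frac{\|v\|^2}4+\frac{\|d\|^2}{50\nu}\Big).\tag{12}
$$
The first inequality is convexity. Since $\langle v,s\rangle=\varepsilon(\|v\|^2-\langle v,d\rangle)$, the second is clear when $\|v\|\ge2\|d\|$.

Suppose $\|v\|<2\|d\|$, and put $v_0=(x-p)/\varepsilon\in\partial F(p)$. Both $\operatorname{prox}_{\varepsilon F}$ and $I-\operatorname{prox}_{\varepsilon F}$ are nonexpansive. Thus $\|x^+-p\|\le\varepsilon\|d\|$ and $\|v_0\|\le3\|d\|$, which gives $F(x^+)\ge t-3\varepsilon\|d\|^2$. Also $|\langle v,s\rangle|\le6\varepsilon\|d\|^2$. Therefore
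$$
\langle v,z-x\rangle\le F(z)-F(x^+)-\langle v,s\rangle\le-\tfrac34t+9\varepsilon\|d\|^2\le-\tfrac t2 .
$$
So $-\langle v,d\rangle\ge\lambda t/2\ge\|d\|^2/(50\nu)$, and (12) follows.

From (12) we get $\langle v,s\rangle\ge\|s\|^2/(100\nu\varepsilon)$ and $\|v\|\le4\|s\|/\varepsilon$. For small $\varepsilon$, Lemma 2.2 applies to $y=v+\nabla f(x)-\nabla f(x^+)$, with constants independent of $x$.

*Step 4: no order lies in $\mathcal E'$.* Suppose that a sequence has order $l\in\mathcal E'$, and consider step $k$ for large $k$. The quantities $\|s\|$, $\|v\|$ and $\|x^k-p\|$ are $O(\sqrt{F_k})=o(r_k)$, and $\|d\|=O(F_k/r_k)$. Hence $F_{k+1}\asymp F_k$ and
$$F_k\ge t\ge F_{k+1}-\varepsilon\|v\|\|d\|\ge F_{k+1}/2 .$$
Thus $t\asymp r_k^l$. For large $k$ the iteration therefore uses $e=e_l$ and $\lambda=\nu t/r_k^2$.

Put $u_k=x^k/r_k$ and $\psi_k=r_k+\langle e,x^k\rangle$. Along any subsequence with $u_k\to u$ and $t/r_k^l\to q$, we have $u\in V^q$ and $z/r_k\to\operatorname{Proj}_{V^{q/4}}(4e)$. By Step 1, for large $k$,
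$$\psi_k\ge\delta r_k,\qquad\langle u_k+e,z-x^k\rangle\ge\psi_k .$$
Convexity of $\|\cdot\|+\langle e,\cdot\rangle$ gives $\psi_{k+1}-\psi_k\ge\varepsilon(\lambda\psi_k-2\|v\|)$. Completing the square and using (12), we obtain
$$
\frac{\psi_{k+1}}{\psi_k}-1\ge\varepsilon\Big(\frac{\nu t}{r_k^2}-\frac{2\|v\|}{\delta r_k}\Big)\ge-\frac{\varepsilon\|v\|^2}{\delta^2\nu t}\ge-\frac\gamma4\,\frac{F_k-F_{k+1}}{F_{k+1}} .
$$
Also $\psi_{k+1}/\psi_k\to1$. For large $k$ it follows that
$$\log(\psi_{k+1}/\psi_k)\ge-\gamma\log(F_k/F_{k+1}).$$
This is immediate if $F_k>2F_{k+1}$. Otherwise use $y\le2\log(1+y)$ on $[0,1]$ and $\log(1+y)\ge2y$ on $[-1/2,0]$.

Summing gives $\psi_k\ge cF_k^\gamma$. But $\psi_k\le2r_k=O(F_k^{1/l})$ and $\gamma<1/l$, a contradiction. ∎

### 6.2 Smooth nonconvex problems

Without convexity, a valley whose walls are higher than its floor only by a bounded factor can trap every sequence (Example 7.3). A bounded reweighting flattens such walls.

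**Theorem 6.2 (An optimal rule after reweighting).** Let Assumption 1 hold, let $\bar x$ be a local minimizer, and suppose that $g=0$ near $\bar x$. On a closed ball about $\bar x$ there is a tame function $G$ with Lipschitz gradient and $G-\bar F\asymp F-\bar F$ that has the following property. Under some continuous kernel rule for $G$, every sequence tending to $\bar x$ converges linearly or has an order in $\mathcal T(F)$.

*Proof.* Put $\mathcal E'=\mathcal E\setminus\mathcal T$. By (7), choose $C>2$ such that, for each $l\in\mathcal E'$, we have $C\ge C_l$ and every compact $J\subset(0,2/C]\cup[C/2,\infty)$ gives only $2l$-steep points near $0$. We work in a ball so small that the sets $\{1/(3C)\le Q_l\le3C\}$, $l\in\mathcal E'$, are disjoint.

*Step 1: the reweighting.* Let $\omega$ be a nondecreasing semialgebraic $C^2$ function with $\omega=1$ on $[1/C,C]$ and $\omega(q)=q$ outside $[1/(2C),2C]$. Put $G=r^l\omega(Q_l)$ on each of the sets above, and $G=F$ elsewhere. Then $G\asymp F$, and on these sets
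$$\nabla G=\omega'(Q_l)\nabla F+l\big(\omega(Q_l)-Q_l\omega'(Q_l)\big)r^{l-2}x .$$
Since $F\ge0$ near $0$, we have $\|\nabla F\|^2\le2LF=O(r^l)$ there, and so $\|\nabla Q_l\|=O(r^{-l/2})$. Differentiating the formula shows that $\nabla G$ is Lipschitz.

By Lemma 3.2(i), $\mathcal E(G)\subset\mathcal E(F)$. By Proposition 4.1, it remains to exclude the orders in $\mathcal E'$. Call $\Pi_l=\{1/C\le Q_l\le C\}$ a *plateau*. On it $\nabla G=lr^{l-2}x$.

*Step 2: motion off the plateaus.* Fix $l\in\mathcal E'$ and $J$ as above. On $\{Q_l\in J\}$ near $0$, steepness gives
$$r\|\nabla Q_l\|/Q_l\ge\max\{l,\ r\|\nabla F\|/(2F)\}.$$
Put $n_l=\nabla Q_l/\|\nabla Q_l\|$ and $u=x/r$. By (6) and curve selection, $\langle n_l,u\rangle\to0$ as $x\to0$ in this set. So $|\langle n_l,u\rangle|\le1/10$ near $0$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[1/(2C),2C]$ and to $0$ outside $[1/(3C),3C]$. Off the origin and the sets $\{2/C\le Q_l\le C/2\}$, define the locally Lipschitz field
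$$X=-\nabla G-\tfrac12\|\nabla G\|\sum_{l\in\mathcal E'}\chi(Q_l)n_l .$$

On $\{Q_l\in J\}$ we can write $\nabla G=\alpha n_l+\beta u$ with $\alpha\ge0$ and $\beta>0$. Hence $\langle\nabla G,n_l\rangle\ge-\|\nabla G\|/4$. Where $Q_l\notin[1/(2C),2C]$ we also have $\alpha\ge\beta$, so $\langle\nabla G,n_l\rangle\ge\|\nabla G\|/4$. In both cases,
$$
\langle X,n_l\rangle\le-\tfrac14\|\nabla G\|\le-\tfrac16\|X\|<0.\tag{13}
$$

*Step 3: motion on a plateau.* Fix a small $\eta$. By Step 2, $P=\Pi_l\cap\mathbb S_\eta$ is a compact $C^1$ manifold with boundary. Since $l\notin\mathcal T$, it strongly deformation retracts onto $E=P\cap\{Q_l=1/C\}$.

Give $P$ a compatible smooth structure and a Riemannian metric that is a product near the boundary. Replace the tracks of the deformation by broken geodesics, using one fine subdivision of time for all tracks. We obtain unit-speed paths $\Theta(\xi,\tau)$, $0\le\tau\le\ell(\xi)$, from each $\xi\in P$ to $E$. Both $\Theta$ and $\ell$ are continuous, and $\ell=0$ on $E$.

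Let $H$ be the homeomorphism of (F5) for $\Pi_l\cup\{0\}$. Away from $0$ it preserves manifold boundaries. As it fixes the base, it maps the punctured cone over $E$ onto $\{Q_l=1/C,\ r\le\eta\}$. From a point $H(r_0\xi/\eta)$ of the plateau, follow the path
$$x(\tau)=H\big(r_0e^{-\tau}\Theta(\xi,\tau)/\eta\big),\qquad0\le\tau\le\ell(\xi).$$
It stays in $\Pi_l$ and ends on $\{Q_l=1/C\}$. Almost everywhere, $dr/d\tau=-r$ and $\|dx/d\tau\|=O(r)$. Traverse it with $d\tau/dt=lr^{l-2}$. Its duration is finite, depends continuously on the initial point, and is zero on $\{Q_l=1/C\}$.

*Step 4: a continuous family of curves.* From any point near $0$, follow $X$ off the plateaus and use Step 3 on meeting a plateau. The origin stays fixed. By (13), a curve that has left $\Pi_l$ remains in $\{Q_l<1/C\}$. So plateaus are visited in increasing order of $l$, each at most once.

Again by (13), $X$ crosses $\{Q_l=C\}$ transversally. The entry times are therefore continuous with values in $[0,\infty]$. Induction over $\mathcal E'$, starting with its largest element, shows that $x(t)$ is continuous in $t$ and $x(0)\ne0$.

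For a fixed $c$, all these curves satisfy almost everywhere
$$
\|\dot x\|\le c\|\nabla G\|,\qquad\langle\nabla G,\dot x\rangle\le-\tfrac12\|\nabla G\|^2.\tag{14}
$$
Since $\|\nabla G\|=O(r)$, no curve reaches $0$ in finite time, and continuity also holds at $x(0)=0$. By (14) and (F3) for $G$, the length of a curve is $O(G(x(0))^{1-\theta})$. Curves starting near $0$ thus stay in the ball where the construction is made.

No curve tends to $0$ with $Q_l\asymp1$ for some $l\in\mathcal E'$. Such a curve would eventually follow $X$. By Step 2, $\log Q_l$ would then decrease by at least $l/(6r)$ per unit length. But $\int\|\dot x\|/r\,dt=\infty$, a contradiction.

*Step 5: sampling.* Put $x^k=x(k\varepsilon)$, $y=\nabla G(x^k)$ and $s=x^k-x^{k+1}$. By (14) and Gronwall's inequality, $\|\nabla G(x(t))-y\|=O(\varepsilon\|y\|)$ during the step. For small $\varepsilon$, therefore,
$$\|s\|\le2c\varepsilon\|y\|,\qquad\langle y,s\rangle\ge\varepsilon\|y\|^2/4 .$$
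So $\langle y,s\rangle\ge\|s\|^2/(16c^2\varepsilon)$ and $\|y\|\le4\|s\|/\varepsilon$. For small $\varepsilon$, Lemma 2.2 gives a continuous kernel rule that generates these sequences.

Suppose one of them had order $l\in\mathcal E'$. Between two samples, $G$ is monotone and the curve moves by $O(\sqrt{G(x^k)})=o(r_k)$. Then $Q_l\asymp1$ along the whole tail of the curve, contrary to Step 4. ∎

**Corollary 6.1 (Necessary and sufficient conditions for linear convergence).** Under Assumption 1, say that $F$ *admits linear convergence at $\bar x$* if, under some continuous kernel rule, every sequence tending to $\bar x$ converges linearly.

(i) If $F$ admits linear convergence at $\bar x$, then $\mathcal T=\emptyset$.

(ii) For convex $F$ the converse holds. If instead $\mathcal T\ne\emptyset$, the minimum over continuous rules of the largest order at $\bar x$ is $\max\mathcal T$.

(iii) In the setting of Theorem 6.2, $l\in\mathcal T$ exactly when order $l$ occurs under every continuous rule for every comparable objective satisfying Assumption 1. Some such objective admits linear convergence at $\bar x$ exactly when $\mathcal T=\emptyset$.

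*Proof.* Combine Proposition 3.1(iv) with Theorems 5.1, 6.1 and 6.2. ∎

The linear rate in this corollary may depend on the sequence.

## 7. Connections with known error bounds and applications

### 7.1 Comparison with the level-set subdifferential error bound

Suppose (2) holds. Apply (4) at a nearest point of $[F\le0]$ to get $F=O(\sigma^2)$ where $F>0$. Lemma 3.2(i) then gives $\mathcal E=\emptyset$, and hence $\mathcal T=\emptyset$. The converse fails even for smooth convex problems, and the choice of kernel then decides whether convergence is linear.

**Example 7.1 (A change of kernel restores linear convergence).** Let $S\subset\mathbb R^2$ be the intersection of the closed unit discs centred at $(-1,0)$ and $(0,1)$, with support function $h_S$. Let $g=0$, and let $F=f$ be the convex conjugate of
$$F^*(\xi)=\max\big\{h_S(\xi),\ \tfrac34\max\{\xi_1,0\}^{4/3}\big\}+\tfrac12\|\xi\|^2 .$$
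Then $F$ is convex, coercive and semialgebraic, its gradient is $1$-Lipschitz, and $\arg\min F=\partial F^*(0)=S$.

For $\tau>0$, differentiating $F^*$ at $(\tau,0)$ gives $\nabla F(\tau^{1/3}+\tau,0)=(\tau,0)$. So (2) fails at $0$. Gradient descent with any fixed step in $(0,1)$, started on the positive $x_1$-axis, has $\|x^k\|\asymp k^{-1/2}$.

On the other hand, $F^*(0,-\tau)=\tau^2/2$ gives $F(x)\ge\frac12\min\{x_2,0\}^2$. For every $l>2$, therefore,
$$\{x_1\le0\le x_2\}\subset Z_l\subset W_l\subset\{x_2\ge0\},$$
where the first set is the tangent cone of $S$ at $0$. Neither cone is a subspace, so $\mathcal T=\emptyset$ by (10).

Near any other point of $S$ we have $F=\frac12\operatorname{dist}^2(\cdot,S)$. The inequality $\le$ holds everywhere. For the reverse inequality, test the conjugate with $\xi=x-\operatorname{Proj}_Sx$. Strict convexity of $S$ gives $h_S(\xi)\ge c\|\xi\|$ there, so the first term attains the maximum. In particular, (2) holds at all these points.

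Every VBPG sequence for $F$ converges to a point of $S$ by [4]. Hence the rule of Theorem 6.1 converges linearly from **every** starting point, although gradient descent does not.

### 7.2 Lower bounds from the solution set alone

At an isolated local minimizer with $\min_{\mathbb S_r}F\asymp r^l$ and $l>2$, the exponent $l$ has degree $0$, because $P_r[c,c]$ is empty and $P_r[c,C]$ is not. At a nonisolated minimizer, the shape of the solution set can force slow convergence regardless of growth.

**Proposition 7.1 (An obstruction independent of the objective).** Let Assumption 1 hold, let $\bar x=0$ be a local minimizer, and let $S=[F\le0]$. Let $\beta>1$ be rational and $B>0$. Suppose that for small $r$ the inclusion
$$S\cap\mathbb S_r\subset\{x\in\mathbb S_r:\operatorname{dist}(x,S)\le Br^\beta\}$$
is not injective on homology. Then every continuous kernel rule has a sequence of order at least $2\beta$.

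*Proof.* Put $\kappa=L+\rho$. Let $p(x)$ minimize the strongly convex function $F+\kappa\|\cdot-x\|^2$ over a small closed ball on which $F\ge0$. The map $p$ is continuous. Near $0$ it fixes $S$ and satisfies
$$F(p(x))+\kappa\|p(x)-x\|^2\le\kappa\operatorname{dist}^2(x,S),$$
as in [17, Proposition 3.1]. So $p$ maps the larger set in the statement into $\{x\ne0:Q_{2\beta}(x)\le C\}$ for large $C$.

By (F2), applied compatibly with $S$, the inclusion $\Lambda(r,0)\subset\Lambda(r,Cr^{2\beta})$ is not injective on homology. Proposition 3.1(iii) gives $l\in\mathcal T$ with $l\ge2\beta$. Apply Theorem 5.1. ∎

**Example 7.2 (Quadratic growth with arbitrarily slow convergence).** For an integer $N\ge2$, consider on the unit disc
$$F(x)=\frac{(x_1^2-x_2^{2N})^2}{x_1^2+x_2^{2N}},\qquad F(0)=0 .$$
This is a $2$-homogeneous function, smooth off the origin, evaluated at $(x_1,x_2^N)$. Its gradient is therefore Lipschitz. Near $0$ we have $F\asymp\operatorname{dist}^2(\cdot,S)$, where $S=\{|x_1|=|x_2|^N\}$.

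Neighbouring branches of $S$ meet $\mathbb S_r$ at points $O(r^N)$ apart, so Proposition 7.1 applies with $\beta=N$. Despite quadratic growth, every continuous rule has a sequence tending to $0$ with $\|x^k\|\ge ck^{-1/(2N-2)}$. The same holds for every objective that satisfies Assumption 1 and has this solution set.

### 7.3 The reweighting cannot be omitted

**Example 7.3.** On the unit disc, let
$$F(x)=x_1^2\big((x_1-x_2^2)^2+x_2^4/100\big).$$
This function is comparable to $x_1^4+x_1^2x_2^4$, which increases strictly with $|x_1|$ on each small circle, from $0$ to $r^4$. Hence $8\notin\mathcal T$.

Write $F=x_2^8\varphi(s)$, with $s=x_1/x_2^2$ and $\varphi(s)=s^2((s-1)^2+1/100)$. The polynomial $\varphi$ has no critical value in $[0.015,0.05]$. Where $Q_8\in[0.02,0.04]$ near $0$, we thus have $\|\nabla F\|\ge cr^6$. For any fixed $\mu$, such points are $\mu$-steep when $r$ is small.

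Fix any kernel rule, and start at $(\tau^2,\tau)$ with $\tau$ small. By Lemma 4.1, the interpolated path keeps $Q_8\le0.04$. It cannot cross $s=1/2$, where $\varphi=0.065$. Since $\varphi>0.009$ on $[1/2,\infty)$, Lemma 4.2 shows that the sequence has order $8$. So Theorem 6.2 would be false with $G=F$.
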